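# A HOMOGENEOUS MODEL FOR SOLVING SUMS OF MONOTONE OPERATORS OF BOUNDED TREEWIDTH IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of $k$ monotone operators, each depending on a few variables and available only through an exact oracle with bounded replies. The operators need not be continuous, strongly monotone, or subdifferentials. We homogenize every term separately and solve the resulting model by a deterministic potential method. When the sparsity pattern has bounded treewidth, the method uses $O(k\log^3k\,\log(kM/\varepsilon))$ real arithmetic operations and $O(k\log(kM/\varepsilon))$ calls to individual terms, where $M$ bounds the queries and replies. It returns an $\varepsilon$-solution, or a certificate that no solution lies within a prescribed radius. The dependence on the width is polynomial, and for terms of bounded size the bound on oracle calls holds for every sparsity pattern. We give consequences for variational inequalities and nonsmooth convex minimization on a box, and for monotone mixed horizontal linear complementarity problems.

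**Key words.** monotone inclusion, homogenization, potential method, treewidth, accuracy certificate

**AMS subject classifications.** 90C33, 47H05, 90C60

## 1. Introduction

Let $I_1,\dots,I_k$, $k\ge2$, be nonempty sets of at most $d$ indices each that cover $\{1,\dots,n\}$. We call them *blocks*. A set $G_j\subseteq\mathbb R^{I_j}\times\mathbb R^{I_j}$ is *monotone* if $(x-x')^T(s-s')\ge0$ for all $(x,s),(x',s')\in G_j$. Given such sets, the *partially separable monotone problem* (PSMP) asks for $x\in\mathbb R^n$ and $s_j\in\mathbb R^{I_j}$ with

$$(x_{I_j},s_j)\in G_j\quad(j=1,\dots,k),\qquad \sum_{j=1}^k s_j=0, \tag{1.1}$$

where the $s_j$ are padded with zeros before they are added.

If $G_j$ is the graph of a monotone map $f_j$ plus the normal cone of the nonnegative orthant, then (1.1) is the nonlinear complementarity problem for $\sum_jf_j$. Subdifferentials give convex minimization, and skew subdifferentials give saddle point problems. A block may also be specified implicitly, by a mixed horizontal system $F_j(x,s,y)=0$.

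We access $G_j$ only through an *oracle*. Given $(x,s)$, it returns a point $(x',s')\in G_j$ with

$$(x-x')^T(s-s')\le0. \tag{1.2}$$

A function evaluation provides such a point, and so does a resolvent evaluation.

Sparsity is measured by an *assembly tree*, a rooted binary tree whose leaves are the blocks. The *boundary* of the leaf $j$ is $\partial j=I_j$. The boundary $\partial u$ of an internal node $u$ consists of the indices that occur both in a block below $u$ and in a block not below $u$. The *width* of the tree is $w=\max_u|\partial u|$, and $h$ denotes its height. If the graph that joins indices sharing a block has treewidth $t$, there is an assembly tree with $w\le3t+3$ and $h=O(\log(kd))$; see Section 5. Banded and multistage problems are the simplest examples.

Homogeneous models were introduced to solve a problem or detect its infeasibility in a single phase. Ye, Todd, and Mizuno [19] treated linear programming, and Andersen and Ye [1] treated monotone complementarity. Petra and Potra [15] constructed a model for mixed horizontal linear complementarity problems, with the aim of keeping the data sparse. For nonlinear maps, the interior-point bounds of [1, 16] require a scaled Lipschitz condition. They count $O(\sqrt n\log(1/\varepsilon))$ Newton systems, which gives $n^{3/2}$ operations even in the banded case. Reductions to conic programming [10] require an explicit conic representation of the operator.

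Cutting-plane methods need no smoothness and produce accuracy certificates [14], but they ignore sparsity. They evaluate all $k$ terms on the order of $n\log(1/\varepsilon)$ times and use dense linear algebra [12]. Finite-sum methods query single terms, but without strong monotonicity their bounds are polynomial in $1/\varepsilon$; see [20].

The two closest results concern convex minimization. Dong, Jiang, Lee, Padmanabhan, and Ye [5] minimize a sum of Lipschitz convex functions with $\tilde O(\sum_j|I_j|\log(1/\varepsilon))$ subgradient calls. Their result bounds oracle calls and does not give a nearly linear running time. Dong, Lee, and Ye [6] solve linear programs of small treewidth in nearly linear time, and Gu, Song, and Zhang [9] extend this to convex quadratic objectives. These algorithms are randomized and follow the central path of a self-concordant barrier. We know of no earlier nearly linear time bound at high accuracy for nonlinear monotone operators that are not subdifferentials.

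**Theorem 1.1.** *Let the sets $G_j$ be monotone, and let $R\ge1$ and $M\ge2R$ be given. Suppose that every query of norm at most $2R$ is answered by a point of norm at most $M$ satisfying (1.2). Let an assembly tree of width $w$ and height $h$ be given, let $0<\varepsilon\le1$, and put $\Lambda=\log(kdM/\varepsilon)$. A deterministic algorithm that uses*

$$O(kd^3\Lambda)\ \text{oracle calls}\qquad\text{and}\qquad O(kd^3w^3h^3\Lambda)\ \text{arithmetic operations}$$

*returns either an $\varepsilon$-solution of (1.1), in the sense of Definition 2.1, or a certificate that (1.1) has no solution with $\|(x_{I_j},s_j)\|\le R$ for all $j$.*

Operations are exact and real, and include comparisons and square roots. The algorithm has the following features.

- For bounded treewidth its cost is $O(k\log^3k\,\log(kM/\varepsilon))$, which is within logarithmic factors of the cost of querying every block once.
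- It needs no derivatives, barriers, or feasible starting point.
- The sizes of the data enter only through $\log M$.
- An iteration queries at most one block, and the number of queries does not depend on $w$.

Its dependence on the width is worse than that of [6] for linear programs. Its oracle bound depends on $d$ more heavily than that of [5]. If arithmetic cost is ignored, the same model yields $O(\sum_j|I_j|\log(kM/\varepsilon))$ calls for general monotone blocks (Theorem 4.3).

The proof has two main ideas. First, each block receives its own homogenizing pair $(\tau_j,\kappa_j)$. The quantities $x_j^Ts_j-\tau_j\kappa_j$ then add up to zero, and their sum over a subtree can be read off its boundary, as in Tellegen's theorem for networks [17]. One descent of the tree therefore finds a block whose oracle makes progress. Second, changes of the iterate are held back at the nodes of the tree, and they are valued by deliberately pessimistic quadratic models. Passing a large change down one level increases the potential, and this increase pays for the work.

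Several ingredients are borrowed. The lifting of a monotone graph is that of Fitzpatrick [7], and the averaging of graph points comes from [4, 14]. The potential is of Karmarkar's type [11], and the update of a simplicial cone is related to the method of Yamnitsky and Levin [18]. An implicit representation of the iterate along an elimination tree is central to [6].

Section 2 defines approximate solutions and certificates. The model is introduced in Section 3, studied in Section 4, and decomposed along the tree in Section 5. Sections 6 and 7 contain the method and its analysis. Section 8 gives applications, and Section 9 concludes.

For an index set $I$ we write $\mathcal V(I)=\mathbb R^I\times\mathbb R^I$. For $z=(x,s)$ and $z'=(x',s')$ in $\mathcal V(I)$ we put

$$q(z)=x^Ts,\qquad [z,z']=x^Ts'+s^Tx'.$$

Thus $q(z-z')=q(z)-[z,z']+q(z')$ and $|[z,z']|\le\|z\|\|z'\|$, where $\|\cdot\|$ is the Euclidean norm. On product spaces both forms are summed over the factors. The vector of ones is $e$, and $m=2d+2$.

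## 2. Oracles, solutions, and certificates

Define

$$L=\Big\{z=(z_j)_{j=1}^k:\ z_j=(x_{I_j},s_j)\text{ for some }x\in\mathbb R^n,\ \sum_js_j=0\Big\}.$$

PSMP (1.1) asks for a point of $L\cap\prod_jG_j$. Both $q$ and $[\cdot,\cdot]$ vanish on $L$. The dimension of $L$ is $N=\sum_j|I_j|$, half that of the ambient space. Hence $L$ is its own annihilator with respect to $[\cdot,\cdot]$.

The hypotheses of Theorem 1.1 are assumed in Sections 2–7. The oracle hypothesis holds in two standard situations.

*Resolvents.* Let $G_j$ be maximal monotone. By Minty's theorem [13] there is a unique $(x',s')\in G_j$ with $x'+s'=x+s$, and it satisfies (1.2). Monotonicity gives $\|(x',s')-v^0\|\le\sqrt2\,\|(x,s)-v^0\|$ for any $v^0\in G_j$. So one can take $M=O(R+\|v^0\|)$.

*Function values.* Let $G_j$ be the graph of a monotone map $f_j$ plus the normal cone of a closed convex set $X_j$. Let $x'$ be the projection of $x$ onto $X_j$. Then (1.2) holds with

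$$s'=f_j(x')+\|s-f_j(x')\|\,\frac{x-x'}{\|x-x'\|}, \tag{2.1}$$

where the second term is omitted if $x'=x$. Moreover, $\|s'\|\le\|s\|+2\|f_j(x')\|$.

**Definition 2.1.** *A point $z\in L$ is an $\varepsilon$-solution if there are points $\bar z_j$ and numbers $\varepsilon_j\ge0$ such that*

$$q(\bar z_j-v)\ge-\varepsilon_j\ \ \text{for all }v\in G_j,\qquad \sum_j\varepsilon_j\le\varepsilon,\qquad \sum_j\|\bar z_j-z_j\|\le\varepsilon .$$

The first condition places $\bar z_j$ in the $\varepsilon_j$-enlargement of $G_j$ [4]. If $G_j$ is maximal, the resolvent reply $v$ to $\bar z_j$ satisfies $\|\bar z_j-v\|^2=-2q(\bar z_j-v)\le2\varepsilon_j$. For maximal monotone blocks, an $\varepsilon$-solution is therefore within distance $\varepsilon+\sqrt{2\varepsilon}$ of $\prod_jG_j$.

**Definition 2.2.** *An $\eta$-certificate consists of a point $z\in L$ and, for each $j$, a finitely supported probability distribution on $\{v\in G_j:\|v\|\le M\}$, such that*

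$$\sum_j\bar\kappa_j+2R\rho\le\eta. \tag{2.2}$$

*Here $\bar z_j=\mathbb E_jv$, $\bar\kappa_j=\mathbb E_jq(v)$, and $\rho=\sum_j\|\bar z_j-z_j\|$.*

**Lemma 2.3.** *Let an $\eta$-certificate with $0<\eta\le1$ be given.*

*(i) If $\rho>\eta/R$, then (1.1) has no solution $z^*$ with $\max_j\|z_j^*\|\le R$.*

*(ii) If $\rho\le\eta/R$, then $z$ is a $2M\eta$-solution.*

*Proof.* (i) If $z^*$ is such a solution, then $q(z^*)=0$ and $[z^*,z]=0$. Therefore

$$0\le\sum_j\mathbb E_jq(z_j^*-v)=\sum_j\bar\kappa_j-[z^*,\bar z-z]\le\sum_j\bar\kappa_j+R\rho\le\eta-R\rho .$$

(ii) Put $\varepsilon_j=\bar\kappa_j-q(\bar z_j)$. This is half the mean of $q(v-v')$ for two independent samples, so it is nonnegative. For $v'\in G_j$ we have $q(\bar z_j-v')=\mathbb E_jq(v-v')-\varepsilon_j\ge-\varepsilon_j$. Since $q(z)=0$,

$$-q(\bar z)=[\bar z,z-\bar z]+q(z-\bar z)\le M\rho+\rho^2/2 .$$

As $\rho\le\eta\le1$ and $M\ge2$, we obtain $\sum_j\varepsilon_j\le\eta+M\eta+\eta/2\le2M\eta$. □

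It therefore suffices to compute an $\eta$-certificate with $\eta=\varepsilon/(2M)$.

## 3. Augmented homogeneous model

We add a new index $0$ to every block and write $\hat I_j=I_j\cup\{0\}$. Its two coordinates are denoted by $x_0=\tau$ and $s_0=-\kappa$. A point of $\mathcal V(\hat I_j)$ is written $p=(z,\tau,\kappa)$, so that

$$q(p)=q(z)-\tau\kappa,\qquad [p,p']=[z,z']-\tau\kappa'-\kappa\tau' .$$

For $v\in G_j$ let $\hat v=(v,1,q(v))$. Define the convex cones

$$K_j=\operatorname{cone}\{\hat v:v\in G_j,\ \|v\|\le M\},\qquad B_j=\{(y,0,\kappa):\kappa\ge2R\|y\|\},\qquad C_j=K_j+B_j .$$

The augmented homogeneous model is

$$p_j\in C_j\quad(j=1,\dots,k),\qquad p\in\hat L=\Big\{z\in L,\ \tau_1=\dots=\tau_k,\ \sum_j\kappa_j=0\Big\}. \tag{3.1}$$

On the rays through the points $\hat v$ we have $\kappa=x^Ts/\tau$. Up to sign, this is the nonlinear equation of the models in [1, 15], imposed here once per block. The cone $B_j$ admits residuals at a price. The subspace $\hat L$ has the same form as $L$, with the blocks $\hat I_j$. Homogenization thus increases the width by only one.

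We start as follows. Query each oracle at $0$, obtaining $v_j$. Let $r=2|I_j|$, let $e_1,\dots,e_r$ be the unit vectors of $\mathcal V(I_j)$, and put $e_0=-\sum_{i=1}^re_i$. Let $U_j^0$ be the square matrix with columns

$$\hat v_j\qquad\text{and}\qquad\Big(e_i-\frac{v_j}{r+1},\ 0,\ M(M+m)\Big),\quad i=0,\dots,r. \tag{3.2}$$

These columns belong to $C_j$, and $|\det U_j^0|=(r+1)M(M+m)\ge1$. Their sum is $p_j^0=(0,1,\kappa_j^0)$, where

$$\kappa_j^0\le M^2/2+mM(M+m)\le m^2M^2 .$$

**Definition 3.1.** *A frame is a family of nonsingular matrices $U_1,\dots,U_k$ such that the columns of $U_j$ belong to $C_j$ and $(U_je)_j\in p^0+\hat L$. Its level is the common $\tau$-coordinate of the points $U_je$.*

The matrices (3.2) form a frame of level $1$.

## 4. Properties of the augmented model

The first lemma shows that a block with $q(p)\ge0$ always supplies a separating vector.

**Lemma 4.1.** *Let $p\in\mathcal V(\hat I_j)$ satisfy $q(p)\ge0$. With at most one oracle call and $O(d)$ operations one finds a nonzero $c\in C_j$ with $[p,c]\ge0$.*

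*Proof.* Write $p=(z,\tau,\kappa)$ and $z=(x,s)$. If $\tau>0$ and $\|z\|\le2R\tau$, let $v$ be the reply to the query $z/\tau$ and take $c=\hat v$. Then

$$[p,c]=q(p)/\tau-\tau\,q(z/\tau-v)\ge0 .$$

Otherwise, if $z\ne0$, then $\|z\|>2R\tau$. The vector $c=((s,x),0,2R\|z\|)$ gives $[p,c]=\|z\|^2-2R\tau\|z\|>0$. In the remaining case $z=0$ and $\tau\le0$, and we take $c=(0,0,1)$. □

The next lemma shows that a frame of large volume contains a certificate. For $0<\eta\le1$ put

$$\tau^*=km^2M^2/\eta,\qquad \Psi^*=km\log(6kM^2\tau^*).$$

**Lemma 4.2.**

*(i) The functional $\ell(z,\tau,\kappa)=\kappa+M^2\tau$ satisfies $\|c\|\le3\ell(c)$ on $C_j$.*

*(ii) A frame of level at most $\tau^*$ satisfies $\sum_j\log|\det U_j|\le\Psi^*$.*

*(iii) A frame of level at least $\tau^*$, together with a splitting of its columns into parts in $K_j$ and $B_j$, yields an $\eta$-certificate.*

*Proof.* (i) We have $\ell(\hat v)\ge M^2/2$ and $\|\hat v\|\le M+1+M^2/2\le3M^2/2$. On $B_j$ we have $\|c\|\le3\kappa/2$. The triangle inequality extends the bound to $C_j$.

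(ii) For a frame of level $\tau\le\tau^*$, the sum of $\ell$ over all columns is

$$\sum_j\kappa_j^0+kM^2\tau\le2kM^2\tau^* .$$

By (i), each of the at most $km$ columns has norm at most $6kM^2\tau^*$. Hadamard's inequality gives the claim.

(iii) Let $\tau\ge\tau^*$ be the level. Write

$$U_je=\tau(\bar z_j,1,\bar\kappa_j)+(y_j,0,\kappa_j'),$$

with the first term in $K_j$ and the second in $B_j$. Then $\bar z_j$ and $\bar\kappa_j$ are means as in Definition 2.2, and $z=\bar z+y/\tau$ belongs to $L$. Since $\kappa_j'\ge2R\|y_j\|$,

$$\sum_j\bar\kappa_j+2R\rho\le\frac1\tau\sum_j(\tau\bar\kappa_j+\kappa'_j)=\frac1\tau\sum_j\kappa_j^0\le\eta .\qquad\square$$

Before turning to running time, we record what the model gives when only oracle calls are counted. This result is not needed later.

**Theorem 4.3.** *If arithmetic cost is disregarded, an $\eta$-certificate with $0<\eta\le1$ can be found with $O(N\log(kM/\eta))$ oracle calls, where $N=\sum_j|I_j|$.*

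*Proof.* Query every block at $0$. Then apply the center-of-gravity method to

$$S=\Big\{(z,\kappa):z\in L,\ \|z_j\|\le2R,\ \sum_j\kappa_j=0,\ |\kappa_j|\le3M^2\Big\},$$

which has dimension $N+k-1$. At the current centroid $\sum_j(q(z_j)-\kappa_j)=0$, so $q(z_j)\ge\kappa_j$ for some $j$. Let $v$ be the reply to $z_j$, and keep the half-space $\kappa_j\ge[z_j,v]-q(v)$. By (1.2), the centroid is not interior to it. By Grünbaum's theorem [8], the volume is multiplied by at most $1-\exp(-1)$. We stop early if the volume becomes zero.

Let $\phi_j(z_j)$ be the maximum of $[z_j,v]-q(v)$ over all replies of block $j$ so far. On $S$ we have $|\phi_j|\le3M^2/2$. Suppose that $\sum_j\phi_j(z^*_j)<-\eta$ for some $z^*\in L$ with $\max_j\|z_j^*\|\le2R$. Put

$$\kappa_j^*=\phi_j(z_j^*)-\frac1k\sum_i\phi_i(z_i^*).$$

Then $(z^*,\kappa^*)\in S$. The concave function $\kappa_j-\phi_j(z_j)$ exceeds $\eta/k$ at this point and is at least $-9M^2/2$ on $S$. Hence $(1-\theta)(z^*,\kappa^*)+\theta S$ satisfies every cut, where $\theta=\eta/(10kM^2)$. After $O(N\log(1/\theta))$ cuts the remaining volume is too small for this, so no such $z^*$ exists.

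The minimax theorem now gives distributions on the replies with $\sum_j\bar\kappa_j-[z,\bar z]\le\eta$ for all $z\in L$ with $\max_j\|z_j\|\le2R$. Since $L$ is its own annihilator, the maximum of $-[z,\bar z]$ over these $z$ equals $2R\min_{z\in L}\sum_j\|\bar z_j-z_j\|$. This is (2.2). □

## 5. Decomposition of the model along a tree

We first justify the statement about treewidth made in the introduction. A graph of treewidth $t$ on $n$ vertices has a rooted binary tree decomposition of width at most $3t+2$ and depth $O(\log n)$. For fixed $t$ it can be found in linear time [2, 3].

Every block is a clique and so lies in a bag. Below each bag attach a balanced binary tree of the blocks assigned to it. Then make the tree binary, delete the subtrees without blocks, and suppress nodes with one child. Every boundary lies in a bag. Hence $w\le3t+3$ and $h=O(\log(kd))$.

From now on, boundaries refer to the augmented blocks $\hat I_j$. They have at most $w+1$ elements, and the boundary of the root is empty. Put $\mathcal V_u=\mathcal V(\partial u)$.

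Let $u$ be an internal node with children $a$ and $b$. Then $\partial u\subseteq\partial a\cup\partial b$. Let $\mathcal N_u\subseteq\mathcal V_a\times\mathcal V_b$ consist of the pairs whose $x$-parts agree on $\partial a\cap\partial b$ and for which $s_a+s_b$ vanishes outside $\partial u$. The map $\pi_u:\mathcal N_u\to\mathcal V_u$ restricts the merged $x$-part and the sum $s_a+s_b$ to $\partial u$. Put $\mathcal Z_u=\operatorname{Ker}\pi_u$.

**Lemma 5.1.**

*(i) The map $\pi_u$ is onto, and $[\omega,\omega']=[\pi_u\omega,\pi_u\omega']$ on $\mathcal N_u$. In particular, $q(p_a)+q(p_b)=q(\pi_u(p_a,p_b))$.*

*(ii) The annihilator of $\mathcal Z_u$ with respect to $[\cdot,\cdot]$ is $\mathcal N_u$.*

*(iii) Suppose that vectors $p_u\in\mathcal V_u$ satisfy $(p_a,p_b)\in\mathcal N_u$ and $\pi_u(p_a,p_b)=p_u$ at every internal node. Then the vectors at the leaves form a point of $\hat L$.*

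*Proof.* (i) To find a preimage, extend $x$ by zero and assign each $s_i$ to one child whose boundary contains $i$. The identity holds because $s_a+s_b$ is supported on $\partial u$.

(ii) By (i), $\mathcal N_u$ annihilates $\mathcal Z_u$. Their dimensions are $|\partial a|+|\partial b|+|\partial u|$ and $|\partial a|+|\partial b|-|\partial u|$. These add up to $\dim(\mathcal V_a\times\mathcal V_b)$.

(iii) Fix an index $i$, and let $u$ be the lowest internal node that has all blocks containing $i$ below it. Then $i\notin\partial u$, while $i$ belongs to the boundary of every other node on the paths from these blocks to $u$. Along these paths the values $x_i$ agree and the values $s_i$ are added. The sum vanishes at $u$. □

## 6. Numerical method for solving the homogeneous model

The parameters are

$$\gamma=1+\frac1h,\qquad\Delta=\frac1{48mh},\qquad\theta=\frac1{8m}.$$

Each leaf $j$ stores a matrix $U_j$. Each node $u$ stores a *pending increment* $\xi_u\in\mathcal V_u$, a vector $g_u\in\mathcal V_u$, and an inner product $(\cdot,\cdot)_u$ on $\mathcal V_u$. The associated norm is $\|\cdot\|_u$, and the dual norm is $\|g\|_u^*=\max\{[g,\xi]:\|\xi\|_u\le1\}$. The *model* at $u$ is

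$$Q_u(\xi)=[g_u,\xi]-\tfrac12\|\xi\|_u^2 .$$

Its derivative at the current pending increment is represented by the vector $\bar g_u$ with

$$[\bar g_u,\xi]=[g_u,\xi]-(\xi_u,\xi)_u\qquad\text{for all }\xi\in\mathcal V_u .$$

To *rebuild* a leaf means to set

$$[g_j,\xi]=e^TU_j^{-1}\xi,\qquad\|\xi\|_j=2\|U_j^{-1}\xi\|. \tag{6.1}$$

For an internal node $u$ with children $a,b$, let $(\cdot,\cdot)_{ab}$ be the sum of their inner products, and let $\bar g=(\bar g_a,\bar g_b)$. To *rebuild* $u$ means to compute the following data.

- The linear map $E_u$ that sends $\xi\in\mathcal V_u$ to the element of $\pi_u^{-1}(\xi)$ of least norm $\|\cdot\|_{ab}$. Its range is orthogonal to $\mathcal Z_u$ in $(\cdot,\cdot)_{ab}$.
- The *residual* $r_u\in\mathcal Z_u$, defined by $(r_u,\omega)_{ab}=[\bar g,\omega]$ for all $\omega\in\mathcal Z_u$.
- The model, given by

$$[g_u,\xi]=[\bar g,E_u\xi],\qquad\|\xi\|_u^2=\gamma\,\|E_u\xi\|_{ab}^2. \tag{6.2}$$

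The factor $\gamma>1$ is what makes the model pessimistic. A node is *consistent* if rebuilding it would change nothing. The potential, which is used only in the analysis, is

$$\Psi=\sum_j\log|\det U_j|+\sum_uQ_u(\xi_u), \tag{6.3}$$

where the second sum runs over all nodes, leaves included.

The method uses four procedures.

**Push($u$).**

1. If $u$ is internal, add $E_u\xi_u$ to $(\xi_a,\xi_b)$. If $u$ is the leaf $j$, put $\delta=U_j^{-1}\xi_j$ and replace $U_j$ by $U_j\operatorname{diag}(e+\delta)$.
2. Set $\xi_u=0$.

**Exchange($j,c$).**

1. Multiply $c$ by a positive number so that $\beta=U_j^{-1}c$ has norm $1$. Let $i$ be an index of a largest component of $\beta$.
2. For every $l$, multiply column $l$ of $U_j$ by $1-\theta\beta_l$. Then add $\theta c$ to column $i$.

**Settle($u$).** If $\|\xi_u\|_u\ge\Delta$, call Push($u$), call Settle on the children of $u$ if there are any, and rebuild $u$.

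**Visit($u,p$),** for $p\in\mathcal V_u$ with $q(p)\ge0$.

1. Call Push($u$).
2. If $u$ is the leaf $j$, apply Lemma 4.1 to $-p$ to obtain $c$ with $[p,c]\le0$. Call Exchange($j,c$).
3. If $u$ is internal, do (a) or (b), and then call Settle on both children.
   - (a) *Ascent step.* If $\|r_u\|_{ab}\ge\Delta$, add $\Delta r_u/\|r_u\|_{ab}$ to $(\xi_a,\xi_b)$.
   - (b) *Descent.* Otherwise, find the pair $(p_a,p_b)\in\pi_u^{-1}(p)$ closest to the current $(\bar g_a,\bar g_b)$ in the norm dual to $\|\cdot\|_{ab}$. Choose a child $u'$ with $q(p_{u'})\ge0$, and call Visit($u',p_{u'}$).
4. Rebuild $u$.

The child required in 3(b) exists by Lemma 5.1(i).

**Algorithm 1.** A potential method for the model (3.1).

1. Set $U_j=U_j^0$, set all $\xi_u=0$, and rebuild all nodes from the leaves upward. Set $\tau=1$.
2. While $\tau<\tau^*$, call Visit(root, $0$). Whenever an ascent step is taken at the root, add its $\tau$-coordinate to $\tau$.
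3. *Flush:* call Push on all nodes in order of increasing depth, without rebuilding.
4. Return the certificate of Lemma 4.2(iii).

Columns are only rescaled by positive numbers or increased by a multiple of a vector from Lemma 4.1. We can therefore store each column as the sum of its parts in $K_j$ and $B_j$, which gives $z$, $\bar z_j$, and $\bar\kappa_j$. If the weights of the individual oracle replies are wanted, they are obtained by running through the recorded column operations backward, at a cost of $O(d)$ per update of $U_j$.

## 7. Complexity of the numerical method

An *iteration* is one call of Visit at the root. It performs exactly one ascent step or exactly one exchange.

**Lemma 7.1.**

*(i) Between iterations all nodes are consistent, and $\|\xi_u\|_u<\Delta$ for all $u$.*

*(ii) During an iteration or a flush, each node is pushed at most once and is consistent when it is pushed. At depth $l$ its pending increment then has norm at most $(l+1)\Delta$, and at most $l\Delta$ if the push is made by Visit. A node is rebuilt only when its pending increment is zero.*

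*(iii) A flush performed between iterations produces a frame whose level is the current value of $\tau$.*

*Proof.* We use induction on the iterations. Statement (i) holds at the start.

The data of the children of $u$ change only after $u$ has been pushed. Thus $u$ is consistent when it is pushed, and it remains consistent if it is not pushed. In an iteration, a pushed node is rebuilt after its children have reached their final state. Its pending increment is then zero and stays zero, so it is not pushed again. Every other node whose increment has changed is tested by Settle. This proves (i) for the next iteration.

The root has increment zero. By (6.2), a push adds to each child an increment of norm at most $\|\xi_u\|_u$. That child previously had an increment of norm less than $\Delta$. The single ascent step adds at most $\Delta$ more, and no visit follows it. This gives the bounds in (ii).

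In particular, a push at a leaf has

$$\|\delta\|\le(h+1)\Delta/2\le1/(48m).$$

In an exchange, $|\theta\beta_l|\le\theta<1$. Hence the columns of $U_j$ stay in $C_j$. An exchange replaces $U_j$ by $U_j\big(\operatorname{diag}(e-\theta\beta)+\theta\beta e_i^T\big)$, where $e_i$ is the $i$th unit vector. It therefore leaves $U_je$ unchanged and multiplies the determinant by

$$\prod_{l\ne i}(1-\theta\beta_l). \tag{7.1}$$

So the matrices stay nonsingular.

For (iii), let $\sigma_u$ be the sum of all increments pushed at $u$ so far. Pushes and ascent steps preserve the relations

$$U_je=p_j^0+\sigma_j,\qquad(\sigma_a+\xi_a,\ \sigma_b+\xi_b)\in\pi_u^{-1}(\sigma_u).$$

After a flush all $\xi_u$ vanish, and Lemma 5.1(iii) shows that the matrices form a frame. The index $0$ belongs to every boundary except that of the root. The level is thus $1$ plus the $\tau$-coordinate of $\sigma_a+\xi_a$ for a child $a$ of the root. This coordinate changes only in ascent steps at the root. □

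Since $Q_u(0)=0$, rebuilding does not change $\Psi$. We next compute the effect of the other operations. We use the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

**Lemma 7.2.** *Push($u$) increases $\Psi$ by at least $\|\xi_u\|_u^2/(2h+2)$. An ascent step increases $\Psi$ by at least $\Delta^2/2$.*

*Proof.* Adding $\omega$ to $(\xi_a,\xi_b)$ changes $Q_a(\xi_a)+Q_b(\xi_b)$ by

$$[\bar g,\omega]-\tfrac12\|\omega\|_{ab}^2. \tag{7.2}$$

For $\omega=E_u\xi_u$ this equals $[g_u,\xi_u]-\|\xi_u\|_u^2/(2\gamma)$, by consistency. The term $Q_u(\xi_u)$ is removed at the same time. The net change is

$$\tfrac12(1-1/\gamma)\|\xi_u\|_u^2=\|\xi_u\|_u^2/(2h+2).$$

At a leaf, the change is

$$\sum_l\log(1+\delta_l)-e^T\delta+2\|\delta\|^2\ge\|\delta\|^2=\|\xi_j\|_j^2/4,$$

and $4\le2h+2$.

The range of $E_u$ is orthogonal to $\mathcal Z_u$. Hence a push at $u$ does not change $[\bar g,\omega]$ for $\omega\in\mathcal Z_u$, and the stored $r_u$ is still the residual after the push. For an ascent step, (7.2) therefore equals $\Delta\|r_u\|_{ab}-\Delta^2/2\ge\Delta^2/2$. □

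The next lemma shows that the vector carried down the tree stays close to the derivative of the local model. Only the residuals on the path of descent enter the estimate.

**Lemma 7.3.** *On entry to Visit($u,p$) we have $\|p-\bar g_u\|_u^*\le4h\Delta$.*

*Proof.* Denote the left-hand side by $\vartheta_u$. It is zero at the root. Suppose that the visit to $u$ executes 3(b). Let $\xi_u$ and $\bar g_u$ denote the values on entry, and let $\bar g^+$ be the pair $(\bar g_a,\bar g_b)$ after the push. By (6.2), for all $\xi\in\mathcal V_u$,

$$[\bar g^+,E_u\xi]=[g_u,\xi]-\frac1\gamma(\xi_u,\xi)_u=[\bar g_u,\xi]+\frac1{h+1}(\xi_u,\xi)_u. \tag{7.3}$$

Define $\zeta\in\mathcal V_u$ and $p'\in\mathcal V_a\times\mathcal V_b$ by requiring, for all $\xi$ and $\omega$,

$$\frac1\gamma(\zeta,\xi)_u=[p,\xi]-[\bar g^+,E_u\xi],\qquad [p',\omega]=[\bar g^+,\omega]-(r_u,\omega)_{ab}+(E_u\zeta,\omega)_{ab}.$$

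The vector $p'$ annihilates $\mathcal Z_u$, so $p'\in\mathcal N_u$ by Lemma 5.1(ii). Moreover,

$$[\pi_up',\xi]=[p',E_u\xi]=[p,\xi]\quad\text{for all }\xi,$$

so $\pi_up'=p$. Thus $p'$ is a candidate in the minimization in 3(b).

By (7.3) and Lemma 7.1(ii), $\|\zeta\|_u\le\gamma(\vartheta_u+\Delta)$. The dual distance from $p'$ to $\bar g^+$ is therefore at most

$$\|r_u\|_{ab}+\|E_u\zeta\|_{ab}\le\Delta+\sqrt\gamma\,(\vartheta_u+\Delta).$$

The chosen child $u'$ consequently has $\vartheta_{u'}\le\sqrt\gamma\,(\vartheta_u+2\Delta)$. There are at most $h$ descents, and $\gamma^{h/2}<2$. Hence $\vartheta\le4h\Delta$ throughout. □

**Lemma 7.4.** *Every exchange increases $\Psi$ by at least $1/(64m^2)$.*

*Proof.* Let $U$ be the matrix on entry to the visit of the leaf $j$, and let $\delta=U^{-1}\xi_j$. Lemma 7.1(ii) gives $\|\xi_j\|_j\le h\Delta$, so $\|\delta\|\le h\Delta/2$. Together with Lemma 7.3, it gives $\|p-g_j\|_j^*\le5h\Delta$.

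The vector $\beta$ is computed after the push, so $U^{-1}c=\operatorname{diag}(e+\delta)\beta$. This vector has norm at most $1.1$. Since $[p,c]\le0$, (6.1) yields

$$e^T\beta+\delta^T\beta=[g_j,c]\le5h\Delta\,\|c\|_j\le11h\Delta .$$

Hence $\sigma:=e^T\beta\le12h\Delta=1/(4m)$.

By Lemma 4.2(i), $\ell$ is positive on $c$ and on every column of $U_j$. So the largest component $\beta_i$ is positive. It follows that

$$1\le\|\beta\|_1=2\sum_l\max(\beta_l,0)-\sigma\le2m\beta_i-\sigma,$$

and therefore

$$\beta_i-\sigma\ge\frac1{2m}-\Big(1-\frac1{2m}\Big)\sigma\ge\frac1{4m}.$$

During the exchange $\xi_j=0$, so only the determinant term of (6.3) changes. By (7.1), the increase is

$$\sum_{l\ne i}\log(1-\theta\beta_l)\ge\theta(\beta_i-\sigma)-\theta^2\ge\frac1{32m^2}-\frac1{64m^2}.\qquad\square$$

**Theorem 7.5.** *For $0<\eta\le1$, Algorithm 1 returns an $\eta$-certificate. With $\Lambda=\log(kdM/\eta)$, it uses $O(kd^3\Lambda)$ oracle calls and $O(kd^3w^3h^3\Lambda)$ arithmetic operations.*

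*Proof.* Initially $\Psi\ge0$, and by Lemmas 7.2 and 7.4 it never decreases. Suppose that an iteration ends with $\tau<\tau^*$. A flush at this moment would not decrease $\Psi$, and it would produce a frame of level $\tau$ with all pending increments zero. Lemma 4.2(ii) therefore shows that

$$\Psi\le\Psi^*=O(kd\Lambda).$$

Each iteration increases $\Psi$ by at least $\Delta^2/2$, because $1/(64m^2)\ge\Delta^2/2$. Hence the loop terminates. It does so with $\tau\ge\tau^*$, and Lemmas 7.1(iii) and 4.2(iii) give the certificate.

Apart from the last iteration, the bound on $\Psi$ allows at most

- $2\Psi^*/\Delta^2$ iterations, each of which visits at most $h+1$ nodes;
- $(2h+2)\Psi^*/\Delta^2$ pushes made by Settle, since each has $\|\xi_u\|_u\ge\Delta$;
- $64m^2\Psi^*$ exchanges.

The initialization, the last iteration, and the final flush each process $O(k)$ nodes. A call of Settle that does nothing is charged to the parent, which has been pushed.

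The work at a node is linear algebra in dimension at most $4(w+1)$, and it costs $O(w^3)$ operations. The total is $O(w^3h\Psi^*/\Delta^2)=O(kd^3w^3h^3\Lambda)$. The oracle is called $k$ times at the start and at most once per exchange. □

*Proof of Theorem 1.1.* Apply Theorem 7.5 with $\eta=\varepsilon/(2M)$, and then Lemma 2.3. □

## 8. Variational inequalities and linear complementarity problems

On a bounded box, the certificate controls the usual measures of accuracy directly.

**Corollary 8.1.** *Let $X\subset\mathbb R^n$ be a compact box, with projections $X_j\subset\mathbb R^{I_j}$. Let $f_j:X_j\to\mathbb R^{I_j}$ be monotone, and suppose that $\|y\|\le D$ and $\|f_j(y)\|\le D$ on $X_j$, where $D\ge1$. Let an assembly tree be given, let $0<\varepsilon\le1$, and put $\Lambda=\log(2kdD/\varepsilon)$. With $O(kd^3\Lambda)$ evaluations of individual maps $f_j$ and $O(kd^3w^3h^3\Lambda)$ operations, one finds $\tilde x\in X$ such that*

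$$\sum_jf_j(y_{I_j})^T(\tilde x-y)_{I_j}\le\varepsilon\qquad\text{for all }y\in X .$$

*If each $f_j$ selects subgradients of a convex function $\varphi_j$, then $\tilde x$ minimizes $\sum_j\varphi_j(x_{I_j})$ over $X$ to within $\varepsilon$.*

*Proof.* Use the oracle (2.1) with $R=D$ and $M=5D$, and compute an $\varepsilon$-certificate. Let $x$ be the $x$-part of $z\in L$, and let $\tilde x$ be its projection onto $X$. Write $\bar z_j=(\bar x_j,\bar s_j)$. Since $\bar x_j\in X_j$,

$$\sum_j\|\tilde x_{I_j}-\bar x_j\|\le\rho .$$

Fix $y\in X$. Each reply $v=(x',s')$ of block $j$ satisfies

$$q(v)-s'^Ty_{I_j}\ge f_j(x')^T(x'-y_{I_j})\ge f_j(y_{I_j})^T(x'-y_{I_j}).$$

Take means and sum over $j$. Because $\sum_js_j=0$, the left-hand side becomes at most $\sum_j\bar\kappa_j+D\rho$. Replacing $\bar x_j$ by $\tilde x_{I_j}$ on the right costs at most $D\rho$ more. The first claim now follows from (2.2).

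For the second claim, bound the middle term below by $\varphi_j(x')-\varphi_j(y_{I_j})$. Then use Jensen's inequality and the fact that $\varphi_j$ is $D$-Lipschitz on $X_j$. □

Finally, we return to the problem class of [15],

$$x^Ts=0,\qquad Ax+Bs+Cy=b,\qquad x,s\ge0. \tag{8.1}$$

Put $H=[A\ B\ C]$ and $\zeta=(x,s,y)\in\mathbb R^\nu$, and suppose that there are at most $\nu$ equations. Problem (8.1) is monotone if $x^Ts\ge0$ on $\operatorname{Ker}H$. This is a global condition, and no splitting into monotone blocks is assumed. The *graph* of (8.1) joins two unknowns if they form a complementary pair or occur in a common equation.

**Corollary 8.2.** *Let (8.1) be monotone, with a graph of treewidth at most a fixed constant $t$ and with $\nu\ge2$. Let $D\ge2$ bound $\|H\|$, $\|b\|$, and the reciprocal of the least nonzero singular value of $H$. For $0<\varepsilon\le1$, a deterministic algorithm using $O(\nu\log^3\nu\,\log(\nu D/\varepsilon))$ operations does one of the following. It finds $\zeta$ with*

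$$x,s\ge0,\qquad x^Ts\le\varepsilon,\qquad\|H\zeta-b\|\le\varepsilon,$$

*or it establishes that (8.1) has no solution with $\|\zeta\|_\infty\le D$.*

*Proof.* Put $\alpha=\varepsilon^2/(2\nu D^2)$ and

$$\Theta(\zeta)=x^Ts+\alpha\|\zeta\|^2+\frac{D^2}\alpha\|H\zeta-b\|^2 .$$

Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in\operatorname{Ker}H$ and $\zeta_1\perp\operatorname{Ker}H$. Monotonicity and $\|\zeta_1\|\le D\|H\zeta\|$ give

$$x^Ts\ge-\|\zeta_0\|\|\zeta_1\|-\tfrac12\|\zeta_1\|^2\ge-\frac\alpha2\|\zeta\|^2-\frac{D^2}\alpha\|H\zeta\|^2 .$$

So the quadratic part of $\Theta$ is positive definite.

Its Cholesky factorization, in an elimination order taken from a tree decomposition of width $t$, costs $O(\nu)$ operations. It writes the quadratic part as a sum of $\nu$ squares of linear forms, each supported in a bag. The coefficients are bounded by the square root of the norm of the matrix, and hence by a polynomial in $\nu D/\varepsilon$. The linear part of $\Theta$ is separable.

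Corollary 8.1 thus minimizes $\Theta$ to within $\varepsilon^2/2$ on the box $\{x,s\ge0,\ \|\zeta\|_\infty\le D\}$, in the stated time. If the value found is at most $\varepsilon^2$, the point has the required properties. Otherwise the minimum exceeds $\varepsilon^2/2$. A solution of (8.1) in the box would have $\Theta\le\alpha\nu D^2=\varepsilon^2/2$, so there is none. □

## 9. Concluding remarks

Homogenizing each term of a monotone sum preserves its sparsity and makes it possible to locate a useful query by one descent of an assembly tree. For bounded treewidth and an exact oracle with bounded replies, this gives a deterministic method whose running time is nearly linear in the number of terms and logarithmic in the accuracy.

The bounds count real arithmetic operations. We have not analyzed rounding errors or carried out numerical experiments. The infeasibility certificate refers to a prescribed radius, and in the nonlinear case every term must be monotone by itself. Two questions remain open. One is whether the oracle bound of Theorem 4.3 can be attained together with a running time of the form in Theorem 7.5. The other is whether monotonicity of the sum alone suffices for nonlinear problems, as it does in Corollary 8.2.

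## References

[1] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Math. Program., 84 (1999), pp. 375–399.

[2] H. L. Bodlaender, *A linear-time algorithm for finding tree-decompositions of small treewidth*, SIAM J. Comput., 25 (1996), pp. 1305–1317.

[3] H. L. Bodlaender and T. Hagerup, *Parallel algorithms with optimal speedup for bounded treewidth*, SIAM J. Comput., 27 (1998), pp. 1725–1746.

[4] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[6] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, in Proc. 53rd ACM Symposium on Theory of Computing, 2021.

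[7] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59–65.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[9] Y. Gu, Z. Song, and L. Zhang, *A nearly-linear time algorithm for structured support vector machines*, arXiv:2307.07735, 2023.

[10] A. Juditsky and A. Nemirovski, *On well-structured convex-concave saddle point problems and variational inequalities with monotone operators*, arXiv:2102.01002, 2021.

[11] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[12] Y. T. Lee, A. Sidford, and S. C. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, arXiv:1508.04874, 2015.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

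[14] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[15] C. G. Petra and F. A. Potra, *A homogeneous model for monotone mixed horizontal linear complementarity problems*, Preprint ANL/MCS-P5404-0915, Argonne National Laboratory, 2015.

[16] F. A. Potra and Y. Ye, *Interior-point methods for nonlinear complementarity problems*, J. Optim. Theory Appl., 88 (1996), pp. 617–642.

[17] B. D. H. Tellegen, *A general network theorem, with applications*, Philips Research Reports, 7 (1952), pp. 259–269.

[18] B. Yamnitsky and L. A. Levin, *An old linear programming algorithm runs in polynomial time*, in Proc. 23rd IEEE Symposium on Foundations of Computer Science, 1982, pp. 327–328.

[19] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res., 19 (1994), pp. 53–67.

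[20] Q. Zhou, *Optimal oracle complexity for finite-sum monotone inclusions*, arXiv:2610.05038, 2026.
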